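\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf 1}

\title{Stable Averaging of Trees with Many Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anatomical trees can be compared by attaching a common set of landmarks to them as leaves. Skwerer observed that the Fr\'echet mean of brain artery trees in phylogenetic treespace then degenerates as landmarks are added. We show that this occurs even when the subjects are arbitrarily close to a common template, and we ask how stable any average of trees can be.

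For the Euclidean distance between path lengths we answer the question up to an absolute constant. On trees with $r$ leaves, the least possible Lipschitz constant of a mean is of order $\sqrt{\log r}$. The same is true of a retraction from arbitrary distance matrices onto tree metrics, where the classical continuous methods have constants of order at least $r$. A variant of the construction has modulus of continuity $\delta\log(e/\delta)$ on bounded data, whatever the number of leaves. It gives a mean tree which converges as both subjects and landmarks are added.
\end{abstract}

\section{Introduction}

\subsection{Overview}

Samples of trees arise in evolutionary biology, cluster analysis and medical imaging, and one of the first things asked of a sample is its average. Skwerer \cite{Sk} represented brain artery systems as points in the treespace of Billera, Holmes and Vogtmann (BHV) \cite{BHV} by attaching $r$ cortical landmarks to each system. He found that the Fr\'echet mean loses interior edges steadily from about $r=24$ onward, and that at $r=128$ it is a star tree or nearly so. A finer description of the same anatomy gave a less informative average.

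One cause is that the BHV metric treats two clusters which differ in a single leaf as unrelated. Euclidean distances between path lengths \cite{SP,Ca,KC} do not have this defect. In those distances, however, treespace is a nonconvex subset of a vector space, and the least squares mean is neither unique nor continuous. This paper determines how stable an average of trees can be in these distances when the number of leaves is large.

The rest of this section gives definitions, the main results and related work. Sec.~\ref{sec:collapse} explains the degeneracy of the Fr\'echet mean. Sec.~\ref{sec:methods} presents a new algorithm, and Sec.~\ref{sec:stability} proves that it is stable. Sec.~\ref{sec:lower} shows that no method is more stable, and Sec.~\ref{sec:unrooted} treats unrooted trees. Statistical consequences are in Sec.~\ref{sec:LLN}.

\subsection{Phylogenetic trees and cophenetic matrices}

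Let $\Omega$ be a set of $r$ leaves with positive weights $\nu(x)$ summing to one. We write $|A|=\nu(A)$. Integrals over $\Omega$ are with respect to $\nu$, and $\norm{\cdot}$ is the $L^2$ norm for $\nu$ or $\nu\times\nu$. For uniform weights, the norm of a matrix is its Frobenius norm $\norm{\cdot}_F$ divided by $r$. The letters $C$ and $c$ denote positive absolute constants which may change from line to line.

Consider a rooted tree with nonnegative edge lengths. The \emph{cluster} of an edge is the set of leaves which it separates from the root. Any two clusters are \emph{compatible}, meaning nested or disjoint. The \emph{cophenetic matrix} of the tree is
\[
K(x,y)=\sum_A \ell_A\one_A(x)\one_A(y),
\]
where $\ell_A$ is the length of the edge with cluster $A$. Thus $K(x,y)$ is the length of the path shared by $x$ and $y$ on their way to the root. The matrix determines the tree. A symmetric nonnegative matrix is cophenetic exactly when
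\begin{equation}\label{eq:three}
K(x,z)\ge\min\{K(x,y),K(y,z)\}\qquad\text{for all }x,y,z\in\Omega .
\end{equation}
We identify trees with these matrices and call the set of them $\T$. A \emph{retraction} onto $\T$ is a map from symmetric matrices to $\T$ which fixes every point of $\T$.

\begin{defn}
A \emph{mean} is a map $M$ from finitely supported probability measures on $\T$ to $\T$ such that $M(\delta_K)=K$. It is \emph{$L$-stable} if
\[
\norm{M(\mu)-M(\mu')}\le L\,\mathbb E\norm{K-K'}
\]
for every coupling $(K,K')$ of $\mu$ and $\mu'$.
\end{defn}

An $L$-Lipschitz retraction $R$ gives the $L$-stable mean $M(\mu)=R(\int K\,d\mu)$. When all edges in the sample are compatible, this mean averages each edge length and so agrees with the BHV Fr\'echet mean.

\subsection{Main results}

\begin{thm}[Optimal stability]\label{thm:main}
Let $r\ge2$ and let the weights be uniform.
\begin{enumerate}
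\item There is a retraction $R$ onto $\T$ which commutes with relabeling the leaves and satisfies
\[
\norm{R(W)-R(W')}\le C\sqrt{\log r}\,\norm{W-W'}.
\]
In particular there is a $C\sqrt{\log r}$-stable mean.
\item Every $L$-stable mean and every $L$-Lipschitz retraction has $L\ge c\sqrt{\log r}$.
\item Both statements hold with $\T$ replaced by the set of path length matrices of unrooted trees, inside the space of symmetric matrices with zero diagonal.
\end{enumerate}
\end{thm}

At the cost of a slightly larger logarithm, the number of leaves can be removed altogether. For a map $\pi$ into $\Omega$ write $W^\pi(u,v)=W(\pi u,\pi v)$. Let $\omega(\delta)=\delta\log(e/\delta)$ for $\delta\le1$ and $\omega(\delta)=1$ for $\delta\ge1$. This function is concave and nondecreasing.

\begin{thm}[Stability under refinement]\label{thm:free}
There are retractions $R^\circ$, one for every weighted leaf set, with the following properties.
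\begin{enumerate}
\item $R^\circ(W^\pi)=R^\circ(W)^\pi$ for every measure preserving map $\pi$ between weighted leaf sets.
\item If $W$ and $W'$ have entries in $[0,H]$, then
\[
\norm{R^\circ(W)-R^\circ(W')}\le CH\,\omega\big(\norm{W-W'}/H\big).
\]
\end{enumerate}
Consequently $R^\circ$ extends, with the same bound, to bounded nonnegative symmetric kernels on any probability space. The values of the extension satisfy \eqref{eq:three} almost everywhere.
\end{thm}

\subsection{Other approaches}

The BHV Fr\'echet mean is $1$-stable for the BHV metric, by Sturm's theory of barycenters in nonpositive curvature \cite{St}. Its computation and its tendency to be unresolved are studied in \cite{Sk,MOP,An,LNH}. The related loss of bootstrap support for clusters in large trees led Lemoine et al.\ \cite{Le} to give partial credit to nearly equal clusters. Averaging in a vector space and mapping back is the idea of the extrinsic mean \cite{BP}, where the map back is the nearest point projection.

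The closest earlier work is that of Moulton and Steel \cite{MS} on continuous retractions onto tree metrics. They showed that neighbor joining is discontinuous, and they refined the continuous construction of Buneman \cite{Bu}. For hierarchical clustering, Carlsson and M\'emoli \cite{CM} proved that single linkage is stable in the Gromov--Hausdorff distance. In these continuous methods, altering one entry of the data can change an edge length by a comparable amount, and hence can move order $r^2$ entries of the output. Their Euclidean Lipschitz constants are therefore at least of order $r$. Work on approximately optimal tree fitting \cite{Ag,AC,CDKPT} bounds the error of the fit and not its sensitivity to the data.

Our construction borrows several ideas. The cleaning of near cliques in Sec.~\ref{sec:combs} is in the spirit of correlation clustering \cite{BBC}. Large clusters are made to adapt to small ones, as in \cite{CDKPT}. The convex program in Sec.~\ref{sec:fusion} is sum-of-norms clustering \cite{Ho} with product weights \cite{Ch}, and we use Moreau's inequality for proximal maps \cite{Mo}. The passage from unrooted to rooted trees follows \cite{Ag}, except that the root must be chosen stably.

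\section{Degeneracy of the Fr\'echet mean}\label{sec:collapse}

Model the cortex as a probability space $(\Sigma,\sigma)$. Each of $n\ge2$ subjects has $m$ interior edges. Edge $e$ of subject $i$ has length $\ell_e^i$ and supplies a territory $A^i_e\subset\Sigma$, and the territories of one subject are compatible. Landmarks are drawn independently from $\sigma$. The cluster of an edge is the set of landmarks in its territory.

\begin{prop}\label{prop:collapse}
Suppose that any two of the $nm$ territories differ by a set of positive measure. Suppose also that for every $e$ and all $i\ne i'$,
\[
\sigma(A^i_e\cap A^{i'}_e)>0,\qquad \sigma(A^i_e\setminus A^{i'}_e)>0,\qquad \ell^i_e\le\sum_{k\ne i}\ell^k_e .
\]
Then with probability one the BHV Fr\'echet mean is a star tree for all large $r$.
\end{prop}

\begin{proof}
For large $r$ each of these sets of positive measure contains a landmark. The $nm$ clusters are then distinct, and those with the same index $e$ are pairwise incompatible. Pendant edges contribute separate terms to the Fr\'echet function $F$, so we omit them.

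Map treespace to the Euclidean product of a half-line and $m$ spiders, each consisting of $n$ rays joined at their origins. The $e$th coordinate of a tree $X$ is at height $t$ on ray $i$ if $X$ contains the cluster of $A^i_e$ with length $t$. It is at the origin if $X$ contains none of these clusters. The half-line records the norm of the remaining edge lengths. This map is $1$-Lipschitz on each orthant, hence on treespace, and it preserves distance to the origin. The $e$th spider contributes
\[
(t-\ell^i_e)^2+\sum_{k\ne i}(t+\ell^k_e)^2\ \ge\ nt^2+\sum_k(\ell_e^k)^2
\]
to the sum of squared distances. Therefore $F(X)\ge F(0)+n\,d(0,X)^2$.
\end{proof}

For example, start from a template with distinct territories $A_e$ of positive measure, and give all subjects its edge lengths. Put $A^i_e=A_e\setminus Z_i$, where the $Z_i$ are small disjoint sets, each meeting every $A_e$ in positive measure. However small these sets are, the Fr\'echet mean eventually loses every interior edge of the template.

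\section{Methods for stable means}\label{sec:methods}

\subsection{Problem discussion}

The algorithm cuts the data into $O(\log r)$ \emph{bands}, each describing clusters of nearly one size. It then passes through the bands from small clusters to large. In each band it finds disjoint clusters, and it spends part of their edge lengths on pulling their members together in all bands not yet processed. A leaf which cannot be pulled in leaves the cluster, and this makes the output a tree.

A constant loss in each band would give a Lipschitz constant which is a power of $r$. We will show that pulling with strength $\gamma$ increases a squared perturbation by a factor of only $1+C\gamma^2$, while reading off the unspent lengths costs a factor $1/\gamma$ once. The choice $\gamma\approx(\log r)^{-1/2}$ balances the two.

Throughout, a prime marks a quantity computed from a second input, and $\Delta$ denotes the difference between the two values.

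\subsection{Averaged quantiles}

Fix $\beta=1.001$ and $s_j=\beta^{-j}$ for $j\in\mathbb Z$. For $f\ge0$ on $\Omega$, let $f^*(u)=\inf\{t\ge0:|\{f>t\}|\le u\}$ be its decreasing rearrangement. Let $Q_jf$ be the average of $f^*$ over the window $[s_j,s_{j-1}]$. It is continuous and piecewise linear in $f$, and nondecreasing in $j$. The following facts come from $f^*(s_{j-1})\le Q_jf\le f^*(s_j)$ and from the fact that rearrangement is a contraction in $L^2$.
\begin{itemize}
\item[(Q1)] $|\Delta Q_jf|\le Cs_j^{-1/2}\norm{\Delta f}$.
\item[(Q2)] $|\{f>Q_jf\}|\le s_{j-1}$. If $Q_jf>0$, then $|\{f\ge Q_jf\}|\ge s_j$.
\item[(Q3)] $Q_jf=0$ if $|\{f>0\}|\le s_j$. Also $Q_jf=\max f$ if the maximum is attained on a set of weight at least $s_{j-1}$.
\end{itemize}

\subsection{Bands}\label{sec:bands}

Let $W$ be symmetric and nonnegative, with rows $W_x$. For $j\ge0$ define
\begin{align*}
g_j(x)&=Q_jW_x, &
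F_{j,x}(z)&=\max\big\{g_j(x),\min\{W(x,z),g_j(z)\}\big\},\\
h_j(x)&=Q_{j+1}F_{j,x}, &
B_j(x,y)&=\min\{W(x,y),h_{j+1}(x)\}-\min\{W(x,y),h_j(x)\}.
\end{align*}
Since $g_j(x)\le F_{j,x}\le\max\{g_j(x),W_x\}$, we have $g_j\le h_j\le g_{j+1}$. Moreover $h_0=0$, and $h_j(x)=\max W_x$ once $s_{j-1}\le\min\nu$. Let $J$ be the largest $j$ with $s_{j-1}>\min\nu$. Then
\[
W=B_0+\dots+B_J,\qquad B_j\ge0,\qquad B_j=0\text{ for }j>J,\qquad J+1\le C\log(e/\min\nu).
\]
By (Q2), the bands have the following shape.
\begin{itemize}
\item[(B)] The set $\{W_x>h_j(x)\}$, which contains the support of row $x$ of $B_j$, has weight at most $s_{j-1}$. If $h_{j+1}(x)>h_j(x)$, then this row attains its maximum $h_{j+1}(x)-h_j(x)$ on the set $\{W_x\ge h_{j+1}(x)\}$, which has weight at least $s_{j+2}$.
\end{itemize}

\begin{defn}
For $a\ge0$ on $\Omega$ and a partition $\D$ of $\Omega$, the \emph{comb} $[a,\D]$ is the matrix with entry $\min\{a(x),a(y)\}$ when $x$ and $y$ are in the same part, and $0$ otherwise. Its \emph{classes} are the nonempty sets $D\cap\{a>0\}$ with $D\in\D$.
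\end{defn}

A comb is the cophenetic matrix of a tree whose clusters are the sets $D\cap\{a>t\}$.

\begin{lem}\label{lem:treebands}
If $W=K$ is a tree, then each $B_j$ is a comb. Two points in one class of $B_j$ have equal rows in $B_i$ for every $i<j$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:cut}
h_j(x)=\max_z\min\{K(x,z),g_j(z)\}.
\end{equation}
Call the right side $t$. Taking $z=x$ shows that $t\ge g_j(x)$, so $t=\max F_{j,x}$. Suppose $t>0$ is attained at $z_0$, and put $\tau=K_{z_0}^*(s_j)\ge g_j(z_0)\ge t$. The set $A=\{K_{z_0}\ge\tau\}$ has weight at least $s_j$. For $z\in A$, \eqref{eq:three} gives $K(x,z)\ge t$ and $K_z\ge\min\{\tau,K_{z_0}\}$. The latter implies $g_j(z)\ge g_j(z_0)$. So $F_{j,x}=t$ on $A$, and (Q3) proves \eqref{eq:cut}.

From \eqref{eq:cut} and \eqref{eq:three} we get $h_j(y)\ge\min\{K(x,y),h_j(x)\}$. By symmetry,
\begin{equation}\label{eq:stop}
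\min\{K(x,y),h_j(x)\}=\min\{K(x,y),h_j(y)\}.
\end{equation}
Write $x\approx y$ if $K(x,y)>h_j(x)$. By \eqref{eq:stop} this implies $h_i(x)=h_i(y)$ for all $i\le j$, so the relation is symmetric and transitive. By \eqref{eq:three}, the rows $K_x$ and $K_y$ then agree after truncation at height $h_j(x)$. They therefore agree in $B_i$ for $i<j$.

It remains to show that $B_j(x,y)=\min\{\alpha(x),\alpha(y)\}$ for $x\approx y$, where $\alpha=h_{j+1}-h_j$. This is clear from \eqref{eq:stop} if $\alpha(x)$ or $\alpha(y)$ vanishes. Otherwise, by (B), the sets $\{K_x\ge h_{j+1}(x)\}$ and $\{K_y\ge h_{j+1}(y)\}$ lie in one set of weight at most $s_{j-1}$. Each has weight at least $s_{j+2}>s_{j-1}/2$, so they meet. Hence $K(x,y)\ge\min\{h_{j+1}(x),h_{j+1}(y)\}$, and \eqref{eq:stop} at level $j+1$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:bands}
$\sum_j\norm{\Delta B_j}^2\le C\norm{\Delta W}^2$.
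\end{lem}

\begin{proof}
Move $W$ along a segment. All quantities above are continuous and piecewise affine in the parameter, so it suffices to bound their derivatives, written with a dot. After discarding finitely many parameter values, any two of them which are equal have equal derivatives.

Lay out the points of $\Omega$ on $[0,1]$ in decreasing order of a function $f$, giving $z$ an interval of length $\nu(z)$. The derivative of $Q_jf$ is $\sum_z\theta_z\dot f(z)$, where $\theta_z\le C\nu(z)/s_j$ is the fraction of the window occupied by $z$. The windows do not overlap, so Jensen's inequality gives
\begin{equation}\label{eq:g}
\sum_js_j\norm{\dot g_j}^2\le C\norm{\dot W}^2 .
\end{equation}
In the same way, $s_j\dot h_j(x)^2\le Cs_j\sum_z\theta_z\dot F_{j,x}(z)^2$. There are three kinds of terms with $\theta_z>0$.
\begin{enumerate}
\item $F_{j,x}(z)=g_j(x)$. These contribute at most $Cs_j\dot g_j(x)^2$ in total.
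\item $F_{j,x}(z)=W(x,z)>g_j(x)$. Such a term contributes at most $C\nu(z)\dot W(x,z)^2$. The set $\{W_x\ge W(x,z)\}$ has weight at most $s_{j-1}$ by (Q2). It contains $\{F_{j,x}\ge F_{j,x}(z)\}$, which has weight at least $s_{j+1}$ because $\theta_z>0$. So each pair $(x,z)$ occurs for at most three values of $j$.
\item $F_{j,x}(z)=g_j(z)<W(z,x)$. Such a term contributes at most $C\nu(z)\dot g_j(z)^2$. For fixed $z$, it occurs for a set of $x$ of weight at most $s_{j-1}$, by (Q2).
\end{enumerate}
Integrating in $x$, summing in $j$ and using \eqref{eq:g} gives $\sum_js_j\norm{\dot h_j}^2\le C\norm{\dot W}^2$. Finally,
\[
|\dot B_j(x,y)|\le|\dot W(x,y)|\,\one_{\{h_j(x)<W(x,y)<h_{j+1}(x)\}}+\big(|\dot h_j(x)|+|\dot h_{j+1}(x)|\big)\one_{\{W(x,y)>h_j(x)\}} .
\]
The first indicators have disjoint supports as $j$ varies. The second is supported on weight at most $s_{j-1}$ in each row. The lemma follows.
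\end{proof}

\subsection{Extracting a comb from a band}\label{sec:combs}

In this subsection and the next, $j$ is fixed and $s=s_{j+3}$. Note that $s_{j-2}<1.01s$. Call $f\ge0$ \emph{flat} if $f=0$, or if its support has weight at most $1.01s$ and its maximum is attained on weight at least $s$. Define the trimming map
\[
\Theta f=\min\{f,Q_{j+3}f\}-\min\{f,Q_{j-1}f\}.
\]
By (Q2), $\Theta f$ is flat, $0\le\Theta f\le f$, and $\max\Theta f=Q_{j+3}f-Q_{j-1}f$. By (Q1) and the bound on supports, $\norm{\Delta\Theta f}\le C\norm{\Delta f}$. By (Q3) and (B), $\Theta$ fixes the rows of $B_j$.

Let $V$ be any nonnegative matrix, not necessarily symmetric. Apply $\Theta$ to every column, then to every row, and call the result $v$. Every row and every column of $v$ has support of weight at most $1.01s$. Let $S_x$ be the support of the row $v_x$, let $\alpha(x)$ be its maximum, and let $P_x$ be the set where this is attained. Put
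\[
e(x)=s^{-2}\iint\big(\min\{v_x(y),v_x(z)\}-v_y(z)\big)_+\,d\nu(y)\,d\nu(z),\qquad a_0=(\alpha-100e)_+ .
\]
Call $x$ \emph{active} if $a_0(x)>0$.

\begin{lem}\label{lem:gap}
For active $x$ and $\bar x$, the weight $|P_x\cap P_{\bar x}|$ is either less than $0.2s$ or at least $0.79s$. The second alternative defines an equivalence relation on the active points.
\end{lem}

\begin{proof}
A pair $(y,z)\in P_x\times P_x$ with $z\notin S_y$ has integrand $\alpha(x)$ in $e(x)$. Such pairs therefore have total weight less than $s^2/100$. So $|P_x\setminus S_y|<s/10$ for all $y\in P_x$ outside a set of weight less than $s/10$.

If $|P_x\cap P_{\bar x}|\ge0.2s$, then some $y$ has this property for both $x$ and $\bar x$. Hence $|P_x\cup P_{\bar x}|\le|S_y|+0.2s\le1.21s$, and $|P_x\cap P_{\bar x}|\ge0.79s$. Transitivity follows from $0.79+0.79-1.01>0.2$.
\end{proof}

Let $\D$ consist of these equivalence classes and the set of inactive points. On each $D\in\D$ set $a=\Theta(a_0\one_D)$, so that $a\one_D$ is flat. We call $[a,\D]$ the comb \emph{extracted} from $V$.

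\begin{lem}\label{lem:comb}
\begin{enumerate}
\item Points with equal rows in $V$ have equal values of $a$ and lie in the same part.
\item If $V$ is the $j$th band of a tree, then $[a,\D]=V$.
\item For fixed $V$ and all $V'$ sufficiently near $V$, the two extracted combs can be written as $[a,\D']$ and $[a',\D']$ with a common partition, and $\sqrt s\,\norm{\Delta a}\le C\norm{\Delta V}$.
\end{enumerate}
\end{lem}

\begin{proof}
The first part is immediate from the definitions.

For the second, $V$ is a comb by Lem.~\ref{lem:treebands}. Its rows and columns are fixed by $\Theta$, so $v=V$, and $e=0$ by \eqref{eq:three}. Within a class the sets $P_x$ overlap in weight at least $2s_{j+2}-s_{j-1}>0.2s$. For different classes they are disjoint. So the classes are recovered. On a class $D$ the function $\alpha\one_D$ is itself a row of $V$, and it is fixed by $\Theta$.

For the third, we have $\norm{\Delta v}\le C\norm{\Delta V}$, and $\sqrt s\norm{\Delta\alpha}\le C\norm{\Delta V}$ by (Q1). The integrands of $e(x)$ and $e'(x)$ vanish unless $y$ and $z$ lie in $N_x=S_x\cup S'_x$, which has weight at most $2.02s$. The Cauchy--Schwarz inequality gives
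\[
s\,|\Delta e(x)|^2\le C\norm{\Delta v_x}^2+\frac Cs\int_{N_x}\norm{\Delta v_y}^2\,d\nu(y).
\]
Because the columns have small supports, each $y$ lies in $N_x$ for a set of $x$ of weight at most $2.02s$. Integrating in $x$ gives $\sqrt s\norm{\Delta a_0}\le C\norm{\Delta V}$.

In particular, points active for $V$ remain active for nearby $V'$. For two such points, the integral of $\min\{v_x/\alpha(x),v_{\bar x}/\alpha(\bar x)\}$ is continuous in $V$ and is within $0.02s$ of $|P_x\cap P_{\bar x}|$. By Lem.~\ref{lem:gap} it never equals $s/2$, and it exceeds $s/2$ exactly when the points are equivalent. So the two equivalence relations agree on the points active for $V$, and $\D'$ serves for both inputs. Now apply the Lipschitz bound for $\Theta$ on each part and sum the squares.
\end{proof}

\subsection{Fusion}\label{sec:fusion}

Let $[a,\D]$ be an extracted comb, let $0<\gamma\le1$, and let $Y$ map $\Omega$ to a Euclidean space. Put $\rho=\gamma\sqrt s\,a$. On a part $D$, let $m=\int_D\rho$ and $p=\rho/m$, with $p=0$ if $m=0$. Define the symmetric weights $\kappa(x,y)=\rho(x)p(y)$ for $x$ and $y$ in the same part, and $\kappa(x,y)=0$ otherwise. Let $X$ be the unique minimizer of
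\begin{equation}\label{eq:prox}
\tfrac12\norm{X-Y}^2+\Phi(X),\qquad \Phi(X)=\tfrac12\iint\kappa(x,y)\,|X(x)-X(y)|\,d\nu(x)\,d\nu(y).
\end{equation}
Put $U=Y-X$. The \emph{unspent length} at $x\in D$ is
\begin{equation}\label{eq:slack}
\ell(x)=\frac1{\gamma\sqrt s}\Big(\rho(x)-|U(x)|-8p(x)\int_D|U|\Big)_+ .
\end{equation}
Thus $0\le\ell\le a$. The optimality condition for \eqref{eq:prox} is
\begin{equation}\label{eq:kkt}
U(x)=\rho(x)\int_D\zeta(x,y)\,p(y)\,d\nu(y),
\end{equation}
where $\zeta$ is antisymmetric, $|\zeta|\le1$, and $\zeta(x,y)$ is the unit vector along $X(x)-X(y)$ whenever this difference is nonzero. In particular $|U|\le\rho$.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item The values of $X$ lie in the convex hull of the values of $Y$.
\item Two points of one part with equal values of $a$ and of $Y$ have equal values of $X$ and of $\ell$.
\item If $Y$ is constant on each class of $[a,\D]$, then $X=Y$ and $\ell=a$.
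\end{enumerate}
\end{lem}

\begin{proof}
Projecting $X$ onto the convex hull does not increase \eqref{eq:prox}. By convexity, neither does replacing the two values of $X$ in part 2 by their $\nu$-weighted average. Uniqueness of the minimizer gives parts 1 and 2. In part 3 the objective vanishes at $X=Y$.
\end{proof}

The next lemma shows that the quantity \eqref{eq:slack}, which varies continuously, certifies exact equality of values of $X$.

\begin{lem}\label{lem:fuse}
On each part $D$, the function $X$ is constant on $\{\ell>0\}$.
\end{lem}

\begin{proof}
Let $\varepsilon=m^{-1}\int_D|U|$. If $\ell(x)>0$, then
\begin{equation}\label{eq:small}
|U(x)|/\rho(x)<1-8\varepsilon .
\end{equation}
So we may assume $\varepsilon<1/8$. Let $\lambda$ be the distribution of $X$ under the probability density $p$ on $D$. Write $\mathbf n(w)=w/|w|$, with $\mathbf n(0)=0$. For an atom $\xi$ of $\lambda$, put
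\[
G(\xi)=\int\mathbf n(\xi-w)\,d\lambda(w).
\]
By \eqref{eq:kkt} and antisymmetry, $G(\xi)$ is the $p$-weighted average of $U/\rho$ over $\{X=\xi\}$. Hence $\int|G|\,d\lambda\le\varepsilon$. The set $E$ of atoms with $|G|\le1/4$ therefore has $\lambda(E)\ge1-4\varepsilon>1/2$.

Suppose $E$ has more than one point. Take $\xi,\eta\in E$ at maximal distance and put $u=\mathbf n(\xi-\eta)$. Then
\[
\tfrac12\ge\langle G(\xi)-G(\eta),u\rangle=\int\langle\mathbf n(\xi-w)+\mathbf n(w-\eta),u\rangle\,d\lambda(w).
\]
The integrand is nonnegative because $\mathbf n$ is a subgradient of the norm. For $w\in E$, the vectors $\xi-w$ and $w-\eta$ have length at most $|\xi-\eta|$. Their components along $u$ sum to $|\xi-\eta|$, and so both are nonnegative. The integrand is therefore at least $1$ on $E$, which contradicts $\lambda(E)>1/2$.

So $E$ is a single atom $\xi$ of mass at least $1-4\varepsilon$. If $X(x)\ne\xi$, then \eqref{eq:kkt} gives $|U(x)|/\rho(x)\ge1-8\varepsilon$. By \eqref{eq:small}, $\ell(x)=0$.
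\end{proof}

\begin{lem}\label{lem:step}
For two inputs $(a,Y)$ and $(a',Y')$ with a common partition,
\begin{align}
\big(\norm{\Delta X}^2+\norm{\Delta U}^2\big)^{1/2}&\le\norm{\Delta Y}+C\gamma\sqrt s\,\norm{\Delta a},\label{eq:step1}\\
\sqrt s\,\norm{\Delta\ell}&\le C\sqrt s\,\norm{\Delta a}+C\gamma^{-1}\norm{\Delta U}.\label{eq:step2}
\end{align}
\end{lem}

\begin{proof}
Flatness gives $p\le1/s$, so $\int_Dp^2\le1/s$. If a function $f$ on $D$ is supported where $\rho$ or $\rho'$ is positive, then its support has weight at most $2.02s$, and
\begin{equation}\label{eq:avg}
\Big\lVert p\int_D|f|\Big\rVert_{L^2(D)}\le C\norm f_{L^2(D)} .
\end{equation}
Put $b=|\Delta\rho|+p\int_D|\Delta\rho|$ on each part $D$. Then $\norm b\le C\norm{\Delta\rho}$. The identity $m'(p-p')=(m'-m)p+\rho-\rho'$ gives $m'|\Delta p|\le b$. Exchanging the two inputs and integrating gives $m\int_D|\Delta p|\le2\int_D|\Delta\rho|$. Since
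\[
\kappa(x,y)-\kappa'(x,y)=(\rho-\rho')(x)\,p'(y)+m\,p(x)\,(p-p')(y)
\]
on $D\times D$, we obtain $\int|\Delta\kappa(x,y)|\,d\nu(y)\le2b(x)$. Hence $\Phi-\Phi'$ is $2\norm b$-Lipschitz on $L^2$.

Let $\tilde X$ minimize $\frac12\norm{X-Y'}^2+\Phi(X)$, and put $\tilde U=Y'-\tilde X$. Since $U\in\partial\Phi(X)$ and $\tilde U\in\partial\Phi(\tilde X)$, we have $\langle X-\tilde X,U-\tilde U\rangle\ge0$. This gives Moreau's inequality
\[
\norm{X-\tilde X}^2+\norm{U-\tilde U}^2\le\norm{\Delta Y}^2 .
\]
Adding the strong convexity inequalities at the minimizers $\tilde X$ and $X'$ gives
\[
\norm{\tilde X-X'}^2\le(\Phi-\Phi')(X')-(\Phi-\Phi')(\tilde X)\le2\norm b\,\norm{\tilde X-X'} .
\]
As $\norm{\tilde U-U'}=\norm{\tilde X-X'}$, the triangle inequality proves \eqref{eq:step1}.

For \eqref{eq:step2}, use $\int_D|U'|\le m'$ in \eqref{eq:slack} to get
\[
\gamma\sqrt s\,|\Delta\ell|\le|\Delta\rho|+|\Delta U|+8p\int_D|\Delta U|+8b,
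\]
and apply \eqref{eq:avg}.
\end{proof}

\subsection{The algorithm}

Choose positive numbers $\gamma_0\ge\gamma_1\ge\dots\ge\gamma_J$ with $\sum\gamma_j^2\le1$. The state $X_j$ assigns to each leaf a list of $j+1$ rows, that is, a point of the Euclidean space $L^2(\nu)^{j+1}$.

\begin{flushleft}
\textbf{Stable tree algorithm}\\
\textbf{input:} a symmetric matrix $W$, and $\gamma_0,\dots,\gamma_J$\\
replace $W$ by its positive part and compute its bands (Sec.~\ref{sec:bands})\\
\textbf{let} $X_J(x)=\big(B_0(x,\cdot),\dots,B_J(x,\cdot)\big)$\\
\textbf{for} $j=J,J-1,\dots,0$\\
\hspace*{1cm}write $X_j=(Y_j,V_j)$, where $V_j(x,\cdot)$ is the last row in $X_j(x)$\\
\hspace*{1cm}extract the comb $[a_j,\D_j]$ from $V_j$ (Sec.~\ref{sec:combs})\\
\hspace*{1cm}fuse $Y_j$ with strength $\gamma_j$, obtaining $X_{j-1}$, $U_j$ and $\ell_j$ (Sec.~\ref{sec:fusion})\\
\hspace*{1cm}\textbf{let} $K_j=[\ell_j,\D_j]$\\
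\textbf{endfor}\\
\textbf{output:} $R_\gamma(W)=K_0+\dots+K_J$
\end{flushleft}

Each $V_j$ is nonnegative by Lem.~\ref{lem:basic}. When $j=0$, the map $Y_0$ takes values in the zero space, so $U_0=0$. Apart from sorting and summation, each pass through the loop solves one second-order cone program of size polynomial in $r$.

\begin{thm}\label{thm:retract}
$R_\gamma$ is a retraction onto $\T$.
\end{thm}

\begin{proof}
The output is a nonnegative combination of the clusters of the combs $K_j$, and clusters of one comb are compatible. Let $A$ be a cluster of $K_j$. By Lem.~\ref{lem:fuse}, $X_{j-1}$ is constant on $A$. Lem.~\ref{lem:comb}(1) and Lem.~\ref{lem:basic}(2) show inductively that for each $i<j$, the set $A$ lies in one part of $\D_i$, and that $\ell_i$ and $X_{i-1}$ are constant on it. So every cluster of $K_i$ contains $A$ or is disjoint from it, and the output is a tree.

Now let $W$ be a tree, and suppose that $X_j$ consists of the original bands $B_0,\dots,B_j$. The extracted comb is $B_j$ by Lem.~\ref{lem:comb}(2), and $Y_j$ is constant on its classes by Lem.~\ref{lem:treebands}. Lem.~\ref{lem:basic}(3) gives $K_j=B_j$ and $X_{j-1}=Y_j$. By induction the output is $\sum B_j=W$.
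\end{proof}

\section{Stability analysis}\label{sec:stability}

Both upper bounds follow from one estimate.

\begin{thm}\label{thm:energy}
For $0\le k\le J$, the map $W\mapsto K_0+\dots+K_k$ is $C/\gamma_k$-Lipschitz.
\end{thm}

\begin{proof}
Taking positive parts is $1$-Lipschitz, so we work on the convex cone of nonnegative matrices. It suffices to prove the bound for each fixed $W$ and all $W'$ sufficiently near it, since that bounds the upper derivative along every segment. By Lem.~\ref{lem:comb}(3) and Lem.~\ref{lem:step}, every step of the algorithm is continuous. So for $W'$ near $W$, those lemmas apply at all levels.

Write $y_j=\norm{\Delta Y_j}$, $v_j=\norm{\Delta V_j}$ and $u_j=\norm{\Delta U_j}$. Put $E_j=\norm{\Delta X_j}^2=y_j^2+v_j^2$ and $E_{-1}=0$. By \eqref{eq:step1}, Lem.~\ref{lem:comb}(3) and the Cauchy--Schwarz inequality,
\[
E_{j-1}+u_j^2\le(y_j+C\gamma_jv_j)^2\le(1+2C^2\gamma_j^2)\big(y_j^2+\tfrac12v_j^2\big).
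\]
Therefore, with a new constant,
\begin{equation}\label{eq:energy}
E_{j-1}+u_j^2+\tfrac12v_j^2\le(1+C\gamma_j^2)E_j .
\end{equation}
Since $\sum\gamma_j^2\le1$, it follows that $E_j\le CE_J$ for every $j$. Summing \eqref{eq:energy} and using Lem.~\ref{lem:bands} gives
\[
\sum_j(u_j^2+v_j^2)\le CE_J\le C\norm{\Delta W}^2 .
\]
By \eqref{eq:step2} and Lem.~\ref{lem:comb}(3),
\begin{equation}\label{eq:lengths}
\sum_{j\le k}s_j\norm{\Delta\ell_j}^2\le C\gamma_k^{-2}\norm{\Delta W}^2 .
\end{equation}

It remains to add the combs. Let $N_j(x)$ be the set of points in the same part as $x$ at which $a_j$ or $a_j'$ is positive. Its weight is at most $Cs_j$, and
\[
|\Delta K_j(x,y)|\le|\Delta\ell_j(x)|\one_{N_j(x)}(y)+|\Delta\ell_j(y)|\one_{N_j(y)}(x).
\]
For any $c_j\ge0$ and sets with $|N_j|\le Cs_j$,
\[
\Big\lVert\sum_jc_j\one_{N_j}\Big\rVert^2\le C\sum_{i,j}\beta^{-|i-j|/2}\,(c_i\sqrt{s_i})(c_j\sqrt{s_j})\le C\sum_js_jc_j^2 .
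\]
Apply this for each $x$ with $c_j=|\Delta\ell_j(x)|$, and integrate. Together with \eqref{eq:lengths}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}, part 1]
Take $\gamma_j=(J+1)^{-1/2}$ for all $j$, and $k=J$. For uniform weights, $J+1\le C\log r$. No step of the algorithm depends on the labels.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:free}]
Let $R^\circ=R_\gamma$ with $\gamma_j=1/(j+2)$. Quantiles, integrals and weights of sets commute with measure preserving maps. So does the minimizer of \eqref{eq:prox}, because it is constant on the fibers of $\pi$ by Lem.~\ref{lem:basic}(2). The finer leaf set may have more levels, but the additional bands are zero and are processed first, so they have no effect. This proves part 1.

If $0\le W\le H$, then every $V_j$ has entries in $[0,H]$ by Lem.~\ref{lem:basic}(1). Hence $\ell_j\le a_j\le H$. The rows of $K_j$ have supports of weight at most $Cs_j$, so $\norm{K_j}\le CH\sqrt{s_j}$. With $\delta=\norm{W-W'}/H$, Thm.~\ref{thm:energy} gives
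\[
\norm{R^\circ(W)-R^\circ(W')}\le CH\big((k+2)\delta+\beta^{-k/2}\big)
\]
for every $k\ge0$. Taking $k=\lceil2\log(1/\delta)/\log\beta\rceil$ proves part 2.

On a general probability space, part 1 defines $R^\circ$ unambiguously on step kernels. Any two step kernels have a common refinement, so part 2 applies to them. Symmetric step kernels with values in $[0,H]$ are dense in $L^2$ among all such kernels, and $R^\circ$ extends by uniform continuity. Inequality \eqref{eq:three} passes to the limit along an almost everywhere convergent subsequence.
\end{proof}

\section{Optimality}\label{sec:lower}

The obstruction is a single leaf which must travel past clusters of many different sizes, one after another. In this section lengths are measured in the Frobenius norm.

\begin{lem}\label{lem:lower}
Let $k\ge2$ and $r\ge4^{2k+2}$. There are trees $K^0$ and $K^1$ with equal diagonals and $\norm{K^0-K^1}_F=\sqrt{2k}$, such that every continuous path between them in $\T$ has length at least $(k-1)/8$.
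\end{lem}

\begin{proof}
Choose disjoint sets $I_1,\dots,I_k$ of sizes $n_j=4^{2k+2-j}$, and a further leaf $x$. Put $t_j=n_j^{-1/2}$, so that $t_j=2t_{j-1}$. Let $\tau=t_j$ on $I_j$, let $\tau(x)=t_k$, and let $\tau=0$ elsewhere. Define $K^1(y,z)=\min\{\tau(y),\tau(z)\}$. Obtain $K^0$ by setting the off-diagonal entries in the row and column of $x$ to zero. Both are trees, and $\norm{K^0-K^1}_F^2=2\sum n_jt_j^2=2k$.

We may assume that the path stays at distance less than $k$ from $K^0$. Let $\theta_j$ be the first time at which $K(x,y)\ge t_j/2$ for at least half of the leaves $y\in I_j$. Fix $j\ge2$ and any time up to and including $\theta_{j-1}$. By continuity, at least half of the leaves $y\in I_{j-1}$ have $K(x,y)\le t_{j-1}/2$.

Suppose that at this time a quarter or more of the leaves $z\in I_j$ have $K(x,z)>t_{j-1}/2$. For these $y$ and $z$, \eqref{eq:three} forces $K(y,z)\le t_{j-1}/2$, whereas $K^0(y,z)=t_{j-1}$. Then
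\[
\norm{K-K^0}_F^2\ge2\cdot\frac{n_{j-1}}2\cdot\frac{n_j}4\cdot\frac{t_{j-1}^2}4=\frac{n_j}{16}\ge4^k>k^2,
\]
a contradiction.

Thus up to time $\theta_{j-1}$, more than three quarters of $I_j$ has $K(x,z)\le t_j/4$. It follows that $\theta_j>\theta_{j-1}$, and that between these times at least $n_j/4$ entries increase by at least $t_j/4$. This portion of the path has length at least $1/8$. The portions for $j=2,\dots,k$ do not overlap.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}, part 2]
A retraction gives a mean, so it suffices to consider an $L$-stable mean $M$. The path $t\mapsto M((1-t)\delta_{K^0}+t\delta_{K^1})$ joins $K^0$ to $K^1$ in $\T$ and has length at most $L\sqrt{2k}$. Hence $L\ge(k-1)/(8\sqrt{2k})$. For large $r$, take $k$ of order $\log r$. For bounded $r$, use $L\ge1$.
\end{proof}

The two bounds also determine the worst ratio between the length of a shortest path in $\T$ and the Euclidean distance between its ends. It is of order $\sqrt{\log r}$, because $R$ maps segments to paths in $\T$.

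\section{Unrooted trees}\label{sec:unrooted}

A \emph{tree metric} is the matrix $d$ of path lengths between the leaves of an unrooted tree. Edges of length zero are allowed. For any symmetric $d$ with zero diagonal, put
\[
G_y(z,w)=\tfrac12\big(d(y,z)+d(y,w)-d(z,w)\big)_+ .
\]
If $d$ is a tree metric, then $G_y$ is the cophenetic matrix of the tree rooted at $y$. Rooting at a fixed leaf is not stable, because one row of $d$ then affects the whole matrix. We use a central point instead.

\begin{lem}\label{lem:root}
There is a map $d\mapsto h$ into nonnegative functions on $\Omega$, commuting with relabeling, such that $\norm{\Delta h}\le C\norm{\Delta d}$. If $d$ is a tree metric, then $h(x)=d(x,b)$ for some point $b$ of the tree.
\end{lem}

\begin{proof}
Make the following three definitions in turn.
\begin{itemize}
\item $q_y(z)$ is the average of $G_y(z,\cdot)^*$ over $[0.4,0.6]$.
\item $f(y)$ is the average of $q_y^*$ over $[0,0.4]$.
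\item $h(x)$ is the average of $\big((d(x,\cdot)-f)_+\big)^*$ over $[0,0.4]$.
\end{itemize}
Rearrangement is a contraction, so $|\Delta f(y)|\le C\norm{\Delta G_y}\le C\norm{\Delta d(y,\cdot)}+C\norm{\Delta d}$. Similarly $|\Delta h(x)|\le C\norm{\Delta d(x,\cdot)}+C\norm{\Delta f}$. This proves the Lipschitz bound.

Let $d$ be a tree metric. The edges with weight more than $0.4$ on both sides form a path $\Gamma$, since they are connected and cannot branch. If there are no such edges, let $\Gamma$ be a vertex at which all branches have weight at most $0.4$. In either case, each component of the complement of $\Gamma$ has weight at most $0.4$. Identify $\Gamma$ with an interval $[0,\Lambda]$, and let $p(x)$ be the projection of $x$ to it. If $\Lambda>0$, then weight more than $0.4$ projects to each endpoint.

Put $F(t)=|\{p\le t\}|$ and $\phi(m)=\min\{1,(5m-2)_+\}$, so that $\phi(m)+\phi(1-m)=1$. Define
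\[
b=\int_0^\Lambda\phi(1-F(t))\,dt\ \in\Gamma .
\]
The number $q_y(z)$ is the integral of $\phi(m)$ along the path from $y$ to $z$, where $m$ is the weight on the side away from $y$. The integrand is $1$ between $y$ and $\Gamma$, and it is $0$ at all other points off $\Gamma$. Consequently
\[
\max_zq_y(z)=d(y,\Gamma)+\max\Big\{\int_{p(y)}^\Lambda\phi(1-F),\ \int_0^{p(y)}\phi(F)\Big\}.
\]
If $\Lambda>0$, the maximum is attained by all $z$ projecting to a suitable endpoint other than $p(y)$. If $\Lambda=0$, it is attained by all $z$ outside the branch of $y$. So it is attained on weight at least $0.4$, and it equals $f(y)$.

The two integrals differ by $b-p(y)$. Hence $f(y)\ge d(y,b)$, with equality when $p(y)$ is an endpoint. It follows that $d(x,y)-f(y)\le d(x,b)$, with equality when $p(y)$ is an endpoint and $b$ lies between $x$ and $y$. Such $y$ again have weight at least $0.4$, so $h(x)=d(x,b)$.
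\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}, part 3]
Given $d$, put $W(x,y)=\frac12(h(x)+h(y)-d(x,y))$. Let $\tilde K(x,x)=h(x)$, and for $x\ne y$ let
\[
\tilde K(x,y)=\min\{R(W)(x,y),h(x),h(y)\}.
\]
This matrix satisfies \eqref{eq:three}, so $\tilde d(x,y)=h(x)+h(y)-2\tilde K(x,y)$ is a tree metric. The map $d\mapsto\tilde d$ is $C\sqrt{\log r}$-Lipschitz. If $d$ is a tree metric, then $W$ is the cophenetic matrix of its tree rooted at $b$, and $\tilde d=d$.

For the lower bound, build $K^0$ and $K^1$ on $\lfloor r/2\rfloor$ leaves. Attach the remaining leaves, forming a set $O$, to the root by edges of length zero. The diagonals agree, so the resulting tree metrics are at Frobenius distance $2\sqrt{2k}$.

A path between them gives, for each $o\in O$, a path $G_o$ from $K^0$ to $K^1$ on the leaves outside $O$. We have
\[
\norm{\Delta G_o}_F\le\tfrac12\norm{\Delta d}_F+\Big(r\sum_y|\Delta d(o,y)|^2\Big)^{1/2}.
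\]
Since $O$ has at least $r/2$ elements, the average of the right side over $o\in O$ is at most $2\norm{\Delta d}_F$. By Lem.~\ref{lem:lower}, the path of tree metrics has length at least $(k-1)/16$. Conclude as in part 2.
\end{proof}

\section{Laws of large numbers and smoothing}\label{sec:LLN}

Let $K^1,\dots,K^n$ be independent copies of a square integrable random tree $K$. Write $\bar K=\mathbb EK$ and $\bar K_n=n^{-1}\sum K^i$. For uniform weights, Thm.~\ref{thm:main} gives
\[
\mathbb E\norm{R(\bar K_n)-R(\bar K)}^2\le\frac{C\log r}{n}\,\mathbb E\norm{K-\bar K}^2 .
\]
The same argument applies to the regression of trees on age considered in \cite{Sk}. For any smoothing weights $w_i(t)$, including negative ones, the tree $R(\sum w_i(t)K^i)$ estimates $R(\mathbb E[K\mid t])$. Its error is at most $C\sqrt{\log r}$ times the error of the linear smoother.

We now let the landmarks vary as well. Let $K$ be a jointly measurable random kernel on the cortex $(\Sigma,\sigma)$ which is symmetric, satisfies \eqref{eq:three}, and takes values in $[0,H]$. Its population mean tree is $R^\circ(\bar K)$, which does not refer to any landmarks. Let $\Omega\subset\Sigma$ be a finite set of landmarks. Let $\pi:\Sigma\to\Omega$ be a measurable assignment of points to landmarks, and suppose that the weights $\nu=\pi_*\sigma$ are positive. The sample mean tree is $M_{n,\Omega}=R^\circ(\bar K_n|_\Omega)$.

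\begin{cor}[Law of large numbers in subjects and landmarks]\label{cor:LLN}
With $\eta=\norm{(\bar K|_\Omega)^\pi-\bar K}$,
\[
\mathbb E\norm{M_{n,\Omega}^\pi-R^\circ(\bar K)}\le CH\,\omega\big(n^{-1/2}+\eta/H\big).
\]
\end{cor}

\begin{proof}
We have $\mathbb E\norm{(\bar K_n|_\Omega)^\pi-\bar K}\le Hn^{-1/2}+\eta$. Apply Thm.~\ref{thm:free} and Jensen's inequality.
\end{proof}

If $\bar K$ is Lipschitz on a surface and the cells of $\pi$ have diameter $O(r^{-1/2})$, then the error is $O(\omega(n^{-1/2}+r^{-1/2}))$. No relation between $n$ and $r$ is required.

\begin{cor}[Misplaced landmarks]\label{cor:rogue}
Let $K^0,K^1,\dots,K^n$ be trees with entries in $[0,H]$. Suppose that each $K^i$ agrees with the template $K^0$ after deleting a set of leaves of weight at most $\varepsilon$, which may depend on $i$. Then
\[
\norm{R^\circ(\bar K_n)-K^0}\le CH\,\omega(\sqrt{2\varepsilon}).
\]
\end{cor}

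\begin{proof}
Each $K^i$, and hence $\bar K_n$, is within $H\sqrt{2\varepsilon}$ of $K^0=R^\circ(K^0)$. Apply Thm.~\ref{thm:free}.
\end{proof}

This covers the example following Prop.~\ref{prop:collapse}. There the Fr\'echet mean becomes a star tree, while the stable mean remains near the template uniformly in the number of landmarks.

\subsection{Extensions}

The absolute constants in the construction are large, and we have not tested the algorithm on data. A practical version would need wider bands and sharper thresholds. We do not know the best modulus in Thm.~\ref{thm:free}. The estimate \eqref{eq:energy} depends on Hilbert space geometry, so sharp constants for other norms would need a different argument. Finally, any nonpositively curved metric on $\T$ distorts the Euclidean distance by a factor of at least $c\sqrt{\log r}$, by Lem.~\ref{lem:lower}. It would be interesting to know whether some such metric has polylogarithmic distortion, so that a stable mean could also be a Fr\'echet mean.

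\end{document}
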